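# Unbiased Approximation of All Shapley Interactions with Optimal Variance in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley interactions describe how groups of features act together in a model. Maximum Sample Reuse (MSR) estimates all interactions of order $s$ among $n$ players from $m$ model evaluations. Thies et al. (2026) proved that, under size-uniform sampling, its worst-case variance on bounded games is $\Theta(n^{s-1}/m)$ for $s\ge2$. Forming the estimates takes order $mn^s$ operations. We introduce WindowMSR, an unbiased, non-adaptive estimator that improves both bounds at once. For every fixed $s\ge3$, it has variance $O(n^{s-2}/m)$ and returns all interactions in expected time $O(mn+n^s)$, which is linear in the size of the coalition matrix and the output. For pairs, it has variance $O(\log^2 n/m)$ and expected time $O(mn+n^2\log^3n)$. These variances are optimal among unbiased estimators with polynomial budgets. More generally, for every cardinal-probabilistic interaction index, WindowMSR matches the worst-case variance of MSR under the best sampling distribution, up to a constant factor and in near-linear time. No sparsity or other structure of the game is assumed.

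## 1 Introduction

Cooperative game theory supplies many of the tools used to explain machine learning models. The features or training points form a set of players $N=\{1,\dots,n\}$. A value function $\nu:2^N\to\mathbb R$ records the behavior of the model when only a given coalition is present. The Shapley value scores individual players, and interaction indices [1, 2] score groups. For a set $S$ of size $s$, such an index has the form

$$
\phi_S(\nu)=\sum_{T\subseteq N\setminus S}p_{|T|}\,\Delta_S\nu(T),\qquad \Delta_S\nu(T)=\sum_{L\subseteq S}(-1)^{s-|L|}\nu(T\cup L).
$$

The weights $p_t=\big[(n-s+1)\binom{n-s}{t}\big]^{-1}$ give the Shapley interaction index. The sum involves every coalition, so in practice it is estimated from a budget of $m$ evaluations.

### 1.1 The Variance and Cost of Estimating Interactions

MSR [3] and its extension to interactions, SHAP-IQ [4], use each evaluation to update every estimate. SVARM-IQ [5] adds stratification. RegressionMSR [6] and ProxySHAP [7] apply MSR to the residual of a fitted proxy in order to remove the proxy's bias.

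Thies et al. [7] identify two obstacles to this use of MSR. The first is variance. Their Theorem 3.3 bounds it under size-uniform sampling by $O(\|\nu\|_\infty^2\log n/m)$ for $s=1$ and by $O(\|\nu\|_\infty^2n^{s-1}/m)$ for $s\ge2$, and they show that both bounds are attained. The second is time. Every evaluation updates all $\binom ns$ estimates, for a total of order $mn^s$ operations.

For $s=1$ neither obstacle remains, since a suitable distribution over coalition sizes gives variance $O(\|\nu\|_\infty^2/m)$ in time $O(mn)$ [8, 9]. For higher orders, faster methods address a restricted problem. SPEX [10] relies on a sparse Fourier spectrum, and Decompositional SHAP-IQ [11] estimates only a preselected list of interactions. To our knowledge, no earlier estimator of all Shapley interactions keeps the unbiasedness and variance of MSR on arbitrary games while running in near-linear time.

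### 1.2 Our Contributions

We show that the accuracy of sample reuse can be had without updating every estimate for every sample. Table 1 compares the bounds.

| Order | Variance in [7] | Time in [7] | Our variance | Our expected time |
|---|---|---|---|---|
| $s=1$ | $\log n$ | $mn$ | $1$ (known [8, 9]) | $mn$ |
| $s=2$ | $n$ | $mn^2$ | $\log^2n$ | $mn+n^2\log^3n$ |
| $s\ge3$ | $n^{s-1}$ | $mn^s$ | $n^{s-2}$ | $mn+n^s$ |

*Table 1: Estimating all Shapley interactions of order $s$. Variances are in units of $\|\nu\|_\infty^2/m$. Factors depending only on $s$ are omitted.*

1. **WindowMSR.** We give an unbiased, near-linear-time estimator for every cardinal-probabilistic interaction index. The variance of each estimate is within a constant factor of the best worst-case bound for MSR. Averaged over the interactions, the bound holds with a mean square of $\nu$ in place of $\|\nu\|_\infty^2$ (Theorem 3.1).
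2. **Optimal Rates for Shapley Interactions.** We obtain the bounds of Table 1 (Theorem 3.2). A lower bound shows that additional computation cannot improve the order of the variance (Proposition 3.3).
3. **A Separate Batch Size for Each Interaction.** Fast transforms need correlated coalitions, and correlation can inflate the variance of some interactions polynomially. We remove this loss with a randomized pilot that assigns each interaction to a suitable batch size. The pilot may fail, and its failures introduce no bias (Section 3.2).

The gain in variance comes from the classical idea of Neyman allocation across coalition sizes, used for $s=1$ in [8, 9]. Our main contribution is to attain this variance in near-linear time, with neither bias nor a logarithmic loss.

## 2 Background

**Cardinal-Probabilistic Interaction Indices.** Following the representation of Fujimoto et al. [2], we specify an index of order $s$ by a probability measure $\mu$ on $[0,1]$ and set

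$$
p_t=\int x^t(1-x)^{n-s-t}\,d\mu(x).
$$

The uniform measure gives the Shapley index, and the point mass at $1/2$ gives the Banzhaf index. Call a subset *$x$-random* if it contains each element independently with probability $x$. Then

$$
\phi_S(\nu)=\int D_S(x)\,d\mu(x),\qquad D_S(x):=\mathbb E\,\Delta_S\nu(T),\tag{1}
$$

where $T$ is an $x$-random subset of $N\setminus S$.

**Maximum Sample Reuse.** MSR draws $m$ independent coalitions from a distribution $\mathbb P$ of full support and averages $(-1)^{|S\setminus T|}p_{|T\setminus S|}\nu(T)/\mathbb P(T)$. By [7, Theorem A.3], its variance is at most $\Gamma_S(\mathbb P)\|\nu\|_\infty^2/m$, where

$$
\Gamma_S(\mathbb P):=\sum_{T\subseteq N}\frac{p_{|T\setminus S|}^2}{\mathbb P(T)}.
$$

Equality holds for constant games. When one sample serves all interactions, the worst-case variance is therefore determined by $\max_S\Gamma_S(\mathbb P)$.

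**Conventions.** The order $s$ is fixed, $n\ge4s$, and $\mathcal S$ is the family of $s$-subsets of $N$. Logarithms are binary. Unless stated otherwise, $C$ and all implied constants depend only on $s$.

Time is measured on a random-access machine with unit-cost real arithmetic, uniform random numbers, and operations on words of $O(\log(mn))$ bits. We assume that the $\mu$-mass of an interval, and a draw from $\mu$ conditioned on it, are available at unit cost. This holds for the Shapley and Banzhaf indices. Writing down a coalition costs $O(n)$, and evaluations of $\nu$ are counted separately.

## 3 Near-Linear-Time Approximation of Interactions

The variance of our estimator depends on the index through a single number,

$$
\Lambda:=\int w\,d\mu,\qquad w(x):=\max\{\min(x,1-x),\,1/n\}^{-s/2}.
$$

We also define a distribution $\mathbb Q$ on coalitions. Draw $x$ from $w\,d\mu/\Lambda$ and $S$ uniformly from $\mathcal S$. Then include the players independently, those in $S$ with probability $1/2$ and the others with probability $x$.

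**Theorem 3.1 (All cardinal-probabilistic indices).** *Let $C\log n\le m\le2^n$. WindowMSR selects at most $m$ coalitions before evaluating any of them. For every game $\nu$, it returns unbiased estimates $\hat\phi_S$ of all $\phi_S(\nu)$, $S\in\mathcal S$, in expected time $O(mn+n^s\log^3n)$. They satisfy*

$$
\max_{S\in\mathcal S}\mathbb V[\hat\phi_S]\le\frac{C\Lambda^2}{m}\|\nu\|_\infty^2,
\qquad
\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\mathbb V[\hat\phi_S]\le\frac{C\Lambda^2}{m}\,\mathbb E_{\mathbb Q}[\nu(T)^2].
$$

*Moreover, $\Lambda^2\le C\max_S\Gamma_S(\mathbb P)$ for every sampling distribution $\mathbb P$.*

The algorithm does not need to know $\|\nu\|_\infty$. For the Shapley index, the logarithms in the running time can be removed at every order except two.

**Theorem 3.2 (Shapley interactions).** *Let $C\log n\le m\le2^n$. From at most $m$ non-adaptive evaluations, WindowMSR returns unbiased estimates of all Shapley interactions of order $s$. For every $S\in\mathcal S$,*

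$$
\mathbb V[\hat\phi_S]\le\frac{C\,V_s(n)}{m}\|\nu\|_\infty^2,\qquad
V_s(n):=\begin{cases}1,&s=1,\\ \log^2n,&s=2,\\ n^{s-2},&s\ge3.\end{cases}
$$

*The expected time is $O(mn+n^s)$ for $s\ne2$ and $O(mn+n^2\log^3n)$ for $s=2$.*

**Proposition 3.3 (Matching lower bound).** *Fix an integer $\kappa\ge1$, let $n$ be sufficiently large in terms of $s$ and $\kappa$, and let $m\le n^\kappa$. Consider a randomized, possibly adaptive estimator that makes at most $m$ evaluations. Suppose it is unbiased for all order-$s$ Shapley interactions of all games with $\|\nu\|_\infty\le1$. Then, for some such game and some $S\in\mathcal S$, its variance is at least $c_{s,\kappa}V_s(n)/m$, where $c_{s,\kappa}>0$.*

The remainder of this section constructs the estimator. All proofs are in Appendix A.

**Bands.** Let $K=\lceil\log n\rceil$. We partition $[0,1/2]$ into

- the *inner bands* $\big(\frac1{4q},\frac1{2q}\big]$, of scale $q=1,2,4,\dots,2^{K-1}$, and
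- the *edge band* $[0,2^{-K-1}]$, to which we assign the scale $q=n$.

Their mirror images, with the same scales and with the point $1/2$ removed, partition $(1/2,1]$. Replacing $\nu(T)$ by $\nu(N\setminus T)$ turns $D_S(x)$ into $(-1)^sD_S(1-x)$. It therefore suffices to treat bands in $[0,1/2]$.

Fix such a band $I$ with $\mu(I)>0$, and let $\mu_I$ be $\mu$ conditioned on $I$. Let $e_S(x)$ be the mean of $\nu(T)^2$ when players in $S$ are present with probability $1/2$ and the others with probability $x$, independently. Put

$$
\theta_S:=\int D_S\,d\mu_I,\qquad \bar e_S:=\int e_S\,d\mu_I.
$$

Our task is to estimate every $\theta_S$. Direct sampling suffices on the edge band, so Sections 3.1 and 3.2 concern an inner band.

### 3.1 Windows and Batches

A *window* is a pair $(x,A)$, where $x\sim\mu_I$ and $A$ is a $2x$-random subset of $N$. If $U$ is a uniform subset of $N$, then $U\cap A$ is $x$-random. Inside a window we can thus work with the uniform distribution, a standard use of random restrictions [12]. The Fourier coefficients of the restricted game are

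$$
\beta_S(A):=\mathbb E_U\big[(-1)^{|S\cap U|}\nu(U\cap A)\big].
$$

They vanish unless $S\subseteq A$.

We estimate them with Levin's pairwise independent sample [13, 14]. A *batch* of size $M=2^d$ draws independent uniform labels $a_i\in\mathbb F_2^d$ and offsets $c_i\in\mathbb F_2$ for $i\in N$. It evaluates $\nu$ on the coalitions $U_z\cap A$, where

$$
U_z:=\{i:\langle a_i,z\rangle+c_i=1\},\qquad z\in\mathbb F_2^d.
$$

One fast Walsh–Hadamard transform computes the table

$$
G(v):=\frac1M\sum_z(-1)^{\langle v,z\rangle}\nu(U_z\cap A),\qquad v\in\mathbb F_2^d.
$$

For $M\le n^s$, all of this takes $O(Mn)$ time. Write $a_S=\sum_{i\in S}a_i$ and $c_S=\sum_{i\in S}c_i$. The estimate $\hat\beta_S:=(-1)^{c_S}G(a_S)$ is then available in constant time for any $S$.

A *stage* consists of $B$ pairwise independent windows $(x_y,A_y)$, each with its own independently drawn batch of size $M$. Its estimate of $\theta_S$ is

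$$
Y_S:=\frac1B\sum_{y:\,S\subseteq A_y}(-x_y)^{-s}\hat\beta_S^{(y)}.\tag{2}
$$

**Lemma 3.4 (Variance of a stage).** *Let $h_S:=q^s\,\mathbb E[\beta_S(A)^2]$. Then $\mathbb EY_S=\theta_S$ and*

$$
\mathbb V[Y_S]\le\frac{16^sq^s}{MB}\,(\bar e_S+Mh_S).
$$

Large batches save time, because one lookup replaces $M$ updates. Their statistical cost is the term $Mh_S$. For example, the game $\nu(T)=(-1)^{|S\cap T|}$ has $\beta_S(A)=\mathbf 1[S\subseteq A]$, and a whole batch estimates this coefficient no better than one evaluation does.

### 3.2 Choosing the Batch Size for Each Interaction

Suppose $\|\nu\|_\infty\le1$. Lemma 3.4 suggests a batch size of at most about $1/h_S$ for the set $S$. By Parseval's identity, $\sum_Sh_S\le q^s$, so few sets need small batches. We run a constant number of stages with increasing batch sizes and read each interaction from just one of them.

This requires two tools. The first finds the terms of (2) for a given $S$ without scanning all windows.

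**Lemma 3.5 (Searchable windows).** *Let $B\le m\le2^n$, with $B$ a power of two. In time $O(Bn)$ one can generate $B$ pairwise independent windows such that, for any fixed $S\in\mathcal S$, those containing $S$ can be listed in expected time $O(n\log n+Bq^{-s})$.*

The second identifies the sets that need small batches. A large $h_S$ can come from a small coefficient in most windows or from a large coefficient in rare windows, and both cases must be detected. Put

$$
\ell:=16s\lceil\log(n+1)\rceil,\qquad\lambda:=(\ell+1)(1+s\log n)=O(\log^2n).
$$

**Lemma 3.6 (Pilot).** *After a one-time preprocessing step of expected time $O(n\log n)$, the following holds for every power of two $M\le n^s$. A procedure with at most $\lambda q^sM$ non-adaptive evaluations, and $O(n)$ time per evaluation, returns a list $F(M)\subseteq\mathcal S$ of size at most $q^sM(1+s\log n)$. The list is unchanged when $\nu$ is multiplied by a positive constant. If $\|\nu\|_\infty\le1$, then every $S\in\mathcal S$ satisfies*

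$$
\Pr[S\notin F(M)]\le\exp\Big(\frac14-\frac{Mh_S}{128s}\Big),
\qquad\text{and hence}\qquad
Mh_S\Pr[S\notin F(M)]\le64s.
$$

The last inequality is the reason that no logarithm enters the variance. Missing $S$ costs the term $Mh_S$ in Lemma 3.4, but the probability of a miss decays exponentially in that same quantity. No union bound over $\mathcal S$ is needed.

### 3.3 The WindowMSR Algorithm

Each band receives a budget parameter $b$, which is a power of two, and a thinning factor $\tau\ge1$. Theorem 3.1 uses $\tau=1$ throughout.

> **Algorithm 1: WindowMSR on one band of scale $q$**
>
> *Edge band.* Start from $\hat\theta=0$ and repeat the following $b$ times, independently. Draw $x\sim\mu_I$, a uniform $S\in\mathcal S$, and an $x$-random $T\subseteq N\setminus S$. Add $|\mathcal S|\,\Delta_S\nu(T)/b$ to $\hat\theta_S$.
>
> *Inner band.*
>
> 1. **Batch sizes.** Let $M_*$ be the largest power of two not exceeding $\max\{1,\min\{(n/q)^s,\ b/(\lambda q^s)\}\}$. Let $R$ be the power of two in $[\sqrt n,2\sqrt n)$. Set $M_j=\min\{R^j,M_*\}$, and let $J\ge0$ be the first index with $M_J=M_*$.
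> 2. **Pilots.** Compute $F_j=F(M_j)$ for $j=1,\dots,J$.
> 3. **Stages.** Independently of the pilots, run one stage with batch size $M_j$ for each $j=0,\dots,J$. For $j<J$, use $B_j=b/M_j$ searchable windows. For $j=J$, use $B_J=\lceil b/(\tau M_*)\rceil$ independent windows.
> 4. **Assignment.** Let $j(S)$ be the least $j<J$ with $S\in F_{j+1}$, and let $j(S)=J$ if there is none.
> 5. **Output.** Let $\hat\theta_S$ be the estimate (2) from stage $j(S)$. If $j(S)<J$, find its terms by Lemma 3.5. For all remaining sets together, enumerate the $s$-subsets of each window of stage $J$.

All bands add their terms, suitably weighted, into one output array indexed by $\mathcal S$. A second array records $j(S)$ for the listed sets, together with the identity of the current band. The two arrays are initialized once, in time $O(n^s)$.

**Proposition 3.7 (One band).** *Let $b\le m\le2^n$ and $c_1=\max\{4s+1,2^s\}$. Algorithm 1 makes at most $c_1b$ non-adaptive evaluations. Its estimates are unbiased for $\theta_S$ and satisfy*

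$$
\max_S\mathbb V[\hat\theta_S]\le\frac{C\tau q^s}{b}\|\nu\|_\infty^2,\qquad
\sum_S\mathbb V[\hat\theta_S]\le\frac{C\tau q^s}{b}\sum_S\bar e_S.
$$

*Apart from the one-time initialization and preprocessing, its expected time is*

$$
O\big(bn+(n/q)^s+n^s\log^2(n)/\tau\big).
$$

*If $(n/q)^s\le n$, the expected time is $O(bn)$.*

WindowMSR runs Algorithm 1 independently on every band of positive mass. It gives a band $I$ of scale $q_I$ a budget roughly proportional to $\mu(I)q_I^{s/2}$ and returns $\hat\phi_S=\sum_I\mu(I)\hat\theta_S^I$.

**Residual Adjustment.** Let $\hat\nu$ be a proxy fitted independently of the randomness of WindowMSR, and let $r=\nu-\hat\nu$. Conditionally on the proxy, $\phi_S(\hat\nu)+\hat\phi_S(r)$ is unbiased for $\phi_S(\nu)$, and Theorems 3.1 and 3.2 hold with $r$ in place of $\nu$. Beyond evaluating $r$, the adjustment step of ProxySHAP then takes near-linear time. The second bound of Theorem 3.1 also identifies a training loss for the proxy, namely squared error under $\mathbb Q$.

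## 4 Conclusion

For every cardinal-probabilistic index of fixed order, the best worst-case variance of MSR can be attained up to a constant factor by an unbiased estimator in near-linear time. For Shapley interactions of order at least three, this lowers the variance bound of [7] by a factor of $n$ and the running time from $O(mn^s)$ to $O(mn+n^s)$.

**Limitations and future work.** The results are theoretical, and we report no experiments. The constants grow quickly with $s$ and have not been optimized. WindowMSR chooses its own coalitions, so it does not accelerate MSR on a given sample. Like Theorem 3.3 of [7], our analysis does not cover fitting the proxy on the coalitions used for the adjustment. The lower bound concerns unbiased estimators with polynomial budgets. For pairs, the time is $O(mn)$ once $m\ge n\log^3n$, and we do not know whether the logarithms can be removed at smaller budgets.

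## Appendix A: Proofs

We first prove the three lemmas and combine them into Proposition 3.7. The two theorems follow by allocating the budget across bands. The lower bound is independent of the other proofs and comes last.

### A.1 Proof of Lemma 3.4

**Step 1: One batch.** Fix $A$ and put $\eta(A)=\mathbb E_U[\nu(U\cap A)^2]$. Each $U_z$ is uniform. For $z\ne z'$, the pair $(\langle a_i,z\rangle+c_i,\ \langle a_i,z'\rangle+c_i)$ is uniform on $\mathbb F_2^2$, independently over $i$. Hence the sets $U_z$ are pairwise independent. Since $|S\cap U_z|\equiv\langle a_S,z\rangle+c_S\pmod2$,

$$
\hat\beta_S=\frac1M\sum_z(-1)^{|S\cap U_z|}\nu(U_z\cap A).
$$

It follows that

$$
\mathbb E[\hat\beta_S\mid x,A]=\beta_S(A),\qquad\mathbb V[\hat\beta_S\mid x,A]\le\eta(A)/M.\tag{3}
$$

**Step 2: The mean.** If some $i\in S$ lies outside $A$, toggling $i$ in $U$ changes the sign in the definition of $\beta_S(A)$ and nothing else. Thus $\beta_S(A)=0$. If $S\subseteq A$, averaging over $U\cap S$ gives

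$$
\beta_S(A)=(-2)^{-s}\,\mathbb E_U\,\Delta_S\nu\big((U\cap A)\setminus S\big).
$$

Given $x$, the event $S\subseteq A$ has probability $(2x)^s$. It is independent of $(U\cap A)\setminus S$, which is an $x$-random subset of $N\setminus S$. Therefore $\mathbb E[\beta_S(A)\mid x]=(-x)^sD_S(x)$. By (3), the variable

$$
X:=(-x)^{-s}\,\mathbf 1[S\subseteq A]\,\hat\beta_S
$$

has mean $\theta_S$.

**Step 3: The variance.** The same conditioning gives

$$
\mathbb E\big[\mathbf 1[S\subseteq A]\,\eta(A)\mid x\big]=(2x)^se_S(x)\le q^{-s}e_S(x).
$$

Using (3) and $x>1/(4q)$, we obtain

$$
\mathbb EX^2\le(4q)^{2s}\Big(\mathbb E[\beta_S(A)^2]+\frac{q^{-s}\bar e_S}{M}\Big)=16^sq^s\Big(h_S+\frac{\bar e_S}M\Big).
$$

The estimate $Y_S$ is the average of $B$ pairwise independent copies of $X$, which proves the lemma. ∎

### A.2 Proof of Lemma 3.5

Write $B=2^d$ and $q=2^k$. For every player $i$, independently draw a uniform matrix $H_i\in\mathbb F_2^{k\times d}$ and a uniform vector $u_i\in\mathbb F_2^k$. For $y\in\mathbb F_2^d$ let

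$$
W_y:=\{i:H_iy+u_i=0\}.
$$

Each $W_y$ is $(1/q)$-random. For $y\ne y'$, the pair $(H_iy+u_i,\ H_iy'+u_i)$ is uniform, so the sets $W_y$ are pairwise independent.

Draw the $x_y\sim\mu_I$ independently. Form $A_y$ by keeping each element of $W_y$ independently with probability $2qx_y\le1$. The pairs $(x_y,A_y)$ are then pairwise independent windows. If $y$ runs through a Gray code, each $H_iy$ is updated with one word operation per step. Generation therefore takes $O(Bn)$ time.

The condition $S\subseteq W_y$ is a system of $sk=O(\log n)$ linear equations in $d\le\log m\le n$ unknowns. Each equation fits in $O(1)$ words. Gaussian elimination either detects that there is no solution or finds one solution and a basis of the kernel. It takes time $O((sk+1)(sk+d+1))=O(n\log n)$.

A Gray code then lists the solutions in constant amortized time each, and their expected number is $Bq^{-s}$. For each solution, testing whether $S\subseteq A_y$ takes constant time. ∎

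### A.3 Proof of Lemma 3.6

To recover a set from noisy parities, we use BCH syndromes protected by an inner code. This is a standard construction [16], and BCH codes serve the same purpose in [15, 10]. We include a proof to fix the constants and the running time.

**Lemma A.1 (Signatures).** *In expected time $O(n\log n)$ one can construct $\sigma_1,\dots,\sigma_n\in\mathbb F_2^\ell$ and a decoder with the following properties. On any word in $\mathbb F_2^\ell$, the decoder takes $O(n\ell)$ time and returns at most one member of $\mathcal S$. If the word differs from $\sigma_S:=\sum_{i\in S}\sigma_i$ in at most $\ell/(8s)$ positions, where $S\in\mathcal S$, then it returns $S$.*

*Proof.* Let $k=\lceil\log(n+1)\rceil$, so that $\ell=16sk$. Construct $\mathbb F_{2^k}$ by testing random polynomials for irreducibility with trial division, in expected time $O(k^22^{k/2})$. Choose distinct nonzero field elements $\gamma_1,\dots,\gamma_n$.

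Draw a uniform $\mathbb F_2$-linear map $E:\mathbb F_{2^k}\to\mathbb F_2^{16k}$. By Hoeffding's inequality and a union bound, the probability that some nonzero element has an image of weight at most $4k$ is at most $2^ke^{-2k}<1/2$. Check all images in time $O(k2^k)$, and redraw until there is no such element. Define

$$
\sigma_i:=\big(E(\gamma_i),E(\gamma_i^3),\dots,E(\gamma_i^{2s-1})\big).
$$

Suppose a word differs from $\sigma_S$ in at most $\ell/(8s)=2k$ positions. Exhaustive nearest-codeword search in each block recovers the power sums $P_r=\sum_{i\in S}\gamma_i^r$ for odd $r<2s$. The identity $P_{2r}=P_r^2$ then gives all of $P_1,\dots,P_{2s}$.

Write $\prod_{i\in S}(X-\gamma_i)=X^s+\sum_{u=0}^{s-1}f_uX^u$. Its coefficients satisfy

$$
P_{r+s}+\sum_{u=0}^{s-1}f_uP_{r+u}=0,\qquad r=1,\dots,s.
$$

The matrix of this system is $V\operatorname{diag}(\gamma_i)_{i\in S}V^\top$, where $V=(\gamma_i^u)_{0\le u<s,\,i\in S}$ is a Vandermonde matrix. It is therefore invertible. Solving the system and testing all $\gamma_i$ as roots recovers $S$.

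On an arbitrary word the decoder performs the same steps. It returns nothing if the system is singular or if it finds fewer than $s$ roots. The time is $O(nk)$. ∎

**Step 1: One probe.** A *probe* of size $M'$ draws a window $(x,A)$, together with the labels $a_i$ and offsets $c_i$ of a batch of size $M'$. For $r=0,\dots,\ell$, it runs the batch with labels $a_i$ and offsets $c_i+\sigma_{i,r}$, where $\sigma_{i,0}:=0$. Let $G_0,\dots,G_\ell$ be the resulting tables. For each of the $M'$ table positions $v$, the probe decodes the word

$$
\big(\mathbf 1[G_0(v)G_r(v)<0]\big)_{r=1}^{\ell}
$$

and reports the set returned, if any. A probe makes $(\ell+1)M'$ evaluations, takes $O(n\ell M')$ time, and reports at most $M'$ sets. Its report depends only on signs, so it is unchanged by positive scaling of $\nu$.

Assume $\|\nu\|_\infty\le1$. Condition on a window for which $\beta=\beta_S(A)$ satisfies $M'\beta^2\ge32s$. For each $r$, the shifted offsets are uniform and independent of the labels. By (3), the variable

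$$
Z_r:=(-1)^{c_S+\sigma_{S,r}}G_r(a_S)
$$

has mean $\beta$ and variance at most $1/M'$. Chebyshev's inequality gives $\Pr[|Z_r-\beta|\ge|\beta|]\le1/(32s)$.

If $Z_0$ and $Z_r$ both have the sign of $\beta$, then bit $r$ of the word at $v=a_S$ equals $\sigma_{S,r}$. The expected number of wrong bits is thus at most $\ell/(16s)$. By Markov's inequality and Lemma A.1, the probe reports $S$ with conditional probability at least $1/2$.

**Step 2: The pilot.** For each $M'\in\{1,2,4,\dots,M\}$, run $q^sM/M'$ probes of size $M'$, all independently. Let $F(M)$ be the union of their reports. The probe sizes sum to

$$
q^sM(1+\log M)\le q^sM(1+s\log n).
$$

This gives the stated bounds on the list, the evaluations, and the time.

**Step 3: The probability of a miss.** We claim that every window satisfies

$$
\sum_{M'}\frac{\mathbf 1[M'\beta_S(A)^2\ge32s]}{M'}\ \ge\ \frac{\beta_S(A)^2}{64s}-\frac{\mathbf 1[S\subseteq A]}{2M}.\tag{4}
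$$

If $M\beta_S(A)^2<32s$, the right side is nonpositive, because $\beta_S(A)=0$ unless $S\subseteq A$. Otherwise, let $M'$ be the smallest size that contributes to the sum. Since $|\beta_S(A)|\le1$, we have $M'\ge2$. Minimality gives $(M'/2)\beta_S(A)^2<32s$, so this term alone exceeds $\beta_S(A)^2/(64s)$. This proves (4).

Combining independence of the probes, Step 1, (4), and $\Pr[S\subseteq A]\le q^{-s}$, we find

$$
\Pr[S\notin F(M)]
\le\exp\Big(-\frac{q^sM}{2}\sum_{M'}\frac{\Pr[M'\beta_S(A)^2\ge32s]}{M'}\Big)
\le\exp\Big(\frac14-\frac{Mh_S}{128s}\Big).
$$

Finally, $ze^{-z}\le e^{-1}$ gives $Mh_S\Pr[S\notin F(M)]\le128s\,e^{-3/4}\le64s$. ∎

### A.4 Proof of Proposition 3.7

The output of the algorithm scales with positive multiples of $\nu$, and the zero game is trivial. We may therefore assume $\|\nu\|_\infty=1$. We condition throughout on the signatures of Lemma A.1.

**Step 1: The edge band.** The algorithm makes $2^sb$ evaluations in time $O(bn)$. A given $S$ is drawn with probability $1/|\mathcal S|$, so $\hat\theta_S$ is unbiased. The Cauchy–Schwarz inequality gives $\mathbb E[(\Delta_S\nu(T))^2]\le4^s\bar e_S$. Hence

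$$
\mathbb V[\hat\theta_S]\le4^sn^s\bar e_S/b.
$$

Since $q=n$ and $\bar e_S\le1$, all claims follow. From now on the band is an inner band.

**Step 2: The number of evaluations.** We have $M_*\le b$ and $M_*\le(n/q)^s\le R^{2s}$, so $J\le2s$. If $J\ge1$, then $M_*>1$, and therefore

$$
\lambda q^sM_*\le b.\tag{5}
$$

Each pilot thus makes at most $b$ evaluations. Since $b/M_*$ is an integer, every stage satisfies $b/\tau\le M_jB_j\le b$. The total is at most $(2J+1)b\le(4s+1)b$. No choice of coalition depends on a value of $\nu$.

**Step 3: Unbiasedness and individual variances.** The index $j(S)$ depends only on the pilots, which are independent of the stages. By Lemma 3.4, the conditional mean of $\hat\theta_S$ given the pilots is $\theta_S$. The law of total variance then gives

$$
\mathbb V[\hat\theta_S]\le\frac{16^s\tau q^s}{b}\Big(\bar e_S+h_S\,\mathbb E[M_{j(S)}]\Big).\tag{6}
$$

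If $j(S)=j\ge1$, then $S\notin F_j$. Moreover, $M_0=1$ and $h_S\le q^s\Pr[S\subseteq A]\le1$. By Lemma 3.6,

$$
h_S\,\mathbb E[M_{j(S)}]\le1+\sum_{j=1}^JM_jh_S\Pr[S\notin F_j]\le1+128s^2.
$$

Together with $\bar e_S\le1$, this proves the first variance bound.

**Step 4: The total variance.** Parseval's identity for $U\mapsto\nu(U\cap A)$ gives $\sum_{S\in\mathcal S}\beta_S(A)^2\le\eta(A)$.

Given $x$, the mean of $\eta(A)$ is the mean of $\nu^2$ on an $x$-random coalition. This is at most $2^se_S(x)$ for every $S$, because each pattern on $S$ has probability $2^{-s}$ in the definition of $e_S(x)$. Using $M_*\le(n/q)^s$ and $|\mathcal S|\ge(n/s)^s$, we obtain

$$
M_*\sum_Sh_S\le n^s\,\mathbb E[\eta(A)]\le2^sn^s\min_S\bar e_S\le(2s)^s\sum_S\bar e_S.
$$

Summing (6) over $S$ and using $M_{j(S)}\le M_*$ proves the second variance bound.

**Step 5: The running time.** The pilots, the generation of windows and batches, the transforms, and the recording of $j(S)$ for the listed sets take $O(bn)$ time. It remains to account for the sums (2).

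Let $j<J$. Only sets in $F_{j+1}$ are read from stage $j$, and this list is independent of the stage. By Lemma 3.5, the expected cost given the pilots is

$$
O\big(|F_{j+1}|\,n\log n+|F_{j+1}|\,B_jq^{-s}\big).
$$

Lemma 3.6 and (5) give $|F_{j+1}|\le b/(\ell+1)$, so the first term is $O(bn)$. For the second term,

$$
|F_{j+1}|\,B_jq^{-s}\le b\,\frac{M_{j+1}}{M_j}(1+s\log n)\le2b\sqrt n\,(1+s\log n)=O(bn).
$$

In stage $J$, each $s$-subset of each window costs constant time. A window has at most $(n/q)^s$ such subsets in expectation, so the expected cost is $O(B_J(n/q)^s)$. If $(n/q)^s\le n$, this is $O(bn)$. In general, $2M_*>\min\{(n/q)^s,\ b/(\lambda q^s)\}$, and hence

$$
B_J(n/q)^s\le(n/q)^s+\frac{b\,(n/q)^s}{\tau M_*}\le(n/q)^s+\frac{2\max\{b,\lambda n^s\}}{\tau}.
$$

Since $\lambda=O(\log^2n)$, this is the claimed bound. ∎

### A.5 Proof of Theorem 3.1

**Step 1: Allocating the budget.** On a band $I$ of scale $q_I$, we have $q_I^{s/2}\le w(x)\le2^sq_I^{s/2}$. Put

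$$
\Lambda_0:=\sum_I\mu(I)q_I^{s/2}\in[2^{-s}\Lambda,\Lambda],\qquad\alpha_I:=\frac{\mu(I)q_I^{s/2}}{\Lambda_0}.
$$

For each band of positive mass, let $b_I$ be the smallest power of two that is at least $\max\{1,\alpha_Im/(4c_1)\}$. Then $b_I\le1+\alpha_Im/(2c_1)$. There are at most $2K+2$ bands, so the number of evaluations is at most $c_1(2K+2)+m/2$. This is at most $m$ when $m\ge4c_1(K+1)$.

**Step 2: Variance and time.** By (1) and Proposition 3.7, $\hat\phi_S=\sum_I\mu(I)\hat\theta_S^I$ is unbiased. The bands use independent samples, and $\mu(I)^2q_I^s=\alpha_I^2\Lambda_0^2$. For any thinning factors $\tau_I$, it follows that

$$
\mathbb V[\hat\phi_S]\le\frac{C\Lambda_0^2}{m}\|\nu\|_\infty^2\sum_I\tau_I\alpha_I.\tag{7}
$$

Taking every $\tau_I=1$ gives the first variance bound. With this choice, the second bound of Proposition 3.7 gives

$$
\frac1{|\mathcal S|}\sum_S\mathbb V[\hat\phi_S]
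\le\frac{C\Lambda_0}{m}\sum_Iq_I^{s/2}\int_I\frac1{|\mathcal S|}\sum_Se_S(x)\,d\mu(x)
\le\frac{C\Lambda^2}{m}\,\mathbb E_{\mathbb Q}[\nu(T)^2].
$$

For the mirrored bands we used that complementing the game turns $e_S(x)$ into $e_S(1-x)$. Summing the times in Proposition 3.7 over $O(\log n)$ bands, and adding the initialization and preprocessing, gives $O(mn+n^s\log^3n)$.

**Step 3: Comparison with MSR.** Let $\rho(T):=\big(|\mathcal S|^{-1}\sum_Sp_{|T\setminus S|}^2\big)^{1/2}$. For any $\mathbb P$, averaging over $S$ and applying the Cauchy–Schwarz inequality gives

$$
\max_S\Gamma_S(\mathbb P)\ge\sum_T\frac{\rho(T)^2}{\mathbb P(T)}\ge\Big(\sum_T\rho(T)\Big)^2.
$$

If $|T|=t+s$, the fraction of sets $S\in\mathcal S$ contained in $T$ is

$$
\pi_t=\binom{n-s}{t}\Big/\binom{n}{t+s}\le\Big(\frac{t+s}{n}\Big)^s,
$$

and $\rho(T)\ge p_t\sqrt{\pi_t}$. Let $X_x$ be binomial with parameters $n-s$ and $x$. By Jensen's inequality,

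$$
\sum_T\rho(T)\ge\sum_{t=0}^{n-s}\binom{n-s}{t}\frac{p_t}{\sqrt{\pi_t}}
\ge\int\mathbb E\Big[\Big(\frac n{X_x+s}\Big)^{s/2}\Big]d\mu(x)
\ge\int\Big(x+\frac sn\Big)^{-s/2}d\mu(x).
$$

The last integrand is at least $(s+1)^{-s/2}\max\{x,1/n\}^{-s/2}$. Complementing $T$ gives the same bound with $1-x$ in place of $x$. Averaging the two bounds yields $\sum_T\rho(T)\ge\frac12(s+1)^{-s/2}\Lambda$. Therefore

$$
\Lambda^2\le4(s+1)^s\max_S\Gamma_S(\mathbb P).\qquad∎
$$

### A.6 Proof of Theorem 3.2

For the uniform measure,

$$
\Lambda=2n^{s/2-1}+2\int_{1/n}^{1/2}x^{-s/2}\,dx,
$$

so $\Lambda^2=\Theta(V_s(n))$.

**Case $s=1$.** Theorem 3.1 gives the variance. Every band has $(n/q)^s\le n$, so Proposition 3.7 gives expected time $O(mn)$.

**Case $s=2$.** Both claims are contained in Theorem 3.1.

**Case $s\ge3$.** Keep the budgets of Section A.5. Set $\tau_I=\log^3n$ if $q_I<n^{1-1/s}$, and $\tau_I=1$ otherwise. An inner band has mass $1/(4q_I)$, so $\alpha_I=O((q_I/n)^{s/2-1})$. Summing a geometric series gives

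$$
\sum_I\tau_I\alpha_I\le1+O\big(n^{-(s-2)/(2s)}\log^3n\big)=O(1).
$$

The variance bound now follows from (7).

A band with $q_I\ge n^{1-1/s}$ has $(n/q_I)^s\le n$ and takes expected time $O(b_In)$. Every other band takes expected time $O(b_In+(n/q_I)^s+n^s/\log n)$. There are $O(\log n)$ bands, and $\sum_Iq_I^{-s}=O(1)$. The total is $O(mn+n^s)$. ∎

### A.7 Proof of Proposition 3.3

We apply the Cramér–Rao argument to a random game.

**Step 1: The family of games.** Let $\mathcal L=\{T:s+\kappa\le|T|\le n/2\}$. Define $g_S(T)=(n/|T|)^{s/2}$ if $S\subseteq T$ and $T\in\mathcal L$, and $g_S(T)=0$ otherwise.

For $S\in\mathcal S$ and sufficiently small $|\varepsilon|$, let $\nu$ vanish outside $\mathcal L$. On $\mathcal L$, let its values be independent signs with means $\varepsilon g_S(T)$. Write $\mathbb E_{S,\varepsilon}$ for expectation over both the game and the estimator. At $\varepsilon=0$ the law does not depend on $S$, and we write $\mathbb E_0$.

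The Shapley weights give $\mathbb E_{S,\varepsilon}[\phi_S(\nu)]=\varepsilon H$, where

$$
H=\frac1{n-s+1}\sum_{t=s+\kappa}^{\lfloor n/2\rfloor}\Big(\frac nt\Big)^{s/2}.
$$

For large $n$, we have $H^2\ge c'_{s,\kappa}V_s(n)$ with $c'_{s,\kappa}>0$.

**Step 2: The information in $m$ evaluations.** Let $\mathcal T$ be the set of distinct coalitions evaluated, and put $Z_S=\sum_{T\in\mathcal T}g_S(T)\nu(T)$. At $\varepsilon=0$, every newly observed value in $\mathcal L$ is a fair sign independent of the past. Hence

$$
\mathbb E_0[Z_S^2]=\mathbb E_0\sum_{T\in\mathcal T}g_S(T)^2.
$$

A coalition $T$ contains at most a fraction $(|T|/n)^s$ of the sets in $\mathcal S$. The average of $g_S(T)^2$ over $S$ is therefore at most one, and we can fix an $S$ with $\mathbb E_0[Z_S^2]\le m$.

The likelihood ratio of the transcript, including the estimator's random choices, is $\prod_{T\in\mathcal T}(1+\varepsilon g_S(T)\nu(T))$. Unbiasedness gives

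$$
\varepsilon H=\mathbb E_0\Big[\hat\phi_S\prod_{T\in\mathcal T}\big(1+\varepsilon g_S(T)\nu(T)\big)\Big].
$$

Both sides are polynomials in $\varepsilon$. Comparing linear coefficients gives $H=\mathbb E_0[\hat\phi_SZ_S]$. By the Cauchy–Schwarz inequality, $\mathbb E_0[\hat\phi_S^2]\ge H^2/m$.

**Step 3: Passing to a fixed game.** By unbiasedness,

$$
\mathbb E_0[\hat\phi_S^2]=\mathbb E_0\big[\mathbb V[\hat\phi_S\mid\nu]\big]+\mathbb E_0[\phi_S(\nu)^2].
$$

Every $T\in\mathcal L$ has $\kappa\le|T\setminus S|\le n/2$, and $n/2\le n-s-\kappa$ for large $n$. Thus

$$
\mathbb E_0[\phi_S(\nu)^2]=\sum_{T\in\mathcal L}p_{|T\setminus S|}^2
\le\frac{2^s}{(n-s+1)^2}\sum_{t=\kappa}^{\lfloor n/2\rfloor}\binom{n-s}{t}^{-1}
=O_{s,\kappa}(n^{-\kappa-1}).
$$

Since $m\le n^\kappa$, this is at most $H^2/(2m)$ for large $n$. Some game in the support therefore satisfies $\mathbb V[\hat\phi_S\mid\nu]\ge H^2/(2m)$, and every such game has $\|\nu\|_\infty\le1$. ∎

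## Appendix B: Additional Related Work

Finding large Fourier coefficients from queries goes back to Goldreich and Levin [17] and Kushilevitz and Mansour [18]. Polynomial-time versions exist for product distributions; see [19]. These algorithms discard small coefficients, so they do not by themselves give unbiased estimates of all interactions.

Our batch is Levin's construction [13], as developed by Bshouty, Jackson, and Tamon [14]. For the Banzhaf index, a single batch with $A=N$ already gives variance $O(\|\nu\|_\infty^2/m)$ in time $O(mn+n^s)$. The additional machinery is needed for indices such as Shapley's, whose measure $\mu$ has mass near $0$ or $1$. A single probe is a variant of Feldman's non-adaptive parity learner [15] and of the hashing and decoding step of SPEX [10]. In WindowMSR, probes only select which unbiased estimate to report.

Uribarri and Matakos [20] determine how many evaluations are needed to compute interaction indices exactly when the game has bounded interaction order. Our results concern approximation and place no such restriction on the game.
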